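# The Limits of Iterate Averaging in Non-Convex Variance Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

SVRG runs in epochs of $m$ steps and often starts each epoch from a weighted average of the previous one. For sums of $n$ non-convex $L$-smooth functions, Allen-Zhu and Hazan proved that SVRG beats gradient descent by a factor $n^{1/3}$, and recommended averaging only the last $m^{2/3}$ iterates. We determine how much averaging the method can afford.

We assign an explicit *width* $W$ to every fixed averaging rule whose mean index is at least $m/4$. With mini-batch size $b$, step lengths below a constant times $1/(L\max\{W,(m^2/b)^{1/3}\})$ converge. Step lengths above a constant times $1/(LW)$ can fail forever, in dimension six. If $W\ge(m^2/b)^{1/3}$ and $\varepsilon$ is small enough for the given rule, the best constant step length needs $\Theta((b+n/m)WL\Delta/\varepsilon)$ gradients to reach squared gradient norm $\varepsilon$ from objective gap $\Delta$.

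Consequently, for $\varepsilon\le O(L\Delta/m)$, SVRG restarted from the full epoch average is no faster than gradient descent. In the same range, a window of $m^{\gamma}$ iterates with $2/3\le\gamma\le1$ costs $\Omega(n^{\gamma}L\Delta/\varepsilon)$, and $m=n$ attains this. So the exponent in the window $m^{2/3}$ cannot be raised without losing the $n^{2/3}$ rate, and with that window the rate cannot be improved.

## 1 Introduction

Averaging iterates is routine in stochastic optimization. On a convex objective it is safe, because the value at the average is at most the average value. Without convexity, the average of a curved path may lie off the path, on higher ground. If the algorithm restarts from that point, the loss can recur in every round.

We study this effect for the problem

$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1n\sum_{i=1}^n f_i(x)\Big\},\tag{1.1}$$

where each $f_i$ is $L$-smooth and the starting point is within $\Delta$ of the infimum in value. The goal is a point with $\|\nabla f(x)\|^2\le\varepsilon$. We write $K=L\Delta/\varepsilon$.

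Gradient descent (GD) needs $O(nK)$ component gradients. Allen-Zhu and Hazan [2], and independently Reddi et al. [9], showed that SVRG [6] needs only $O(n+n^{2/3}K)$. After each epoch of $m$ steps, SVRG must choose where to restart. Two averaging rules are prominent.

- The **epoch average** was suggested in [6] and is standard in the convex theory [12].
- A **weighted average of the last $m^{2/3}$ iterates** is proposed in [2], where it outperforms the last iterate on neural networks. The formal analysis there draws one of these iterates at random instead of averaging them.

Is the short window an artifact of the proof, and which other averages would work? We know of no earlier answer to either question.

### 1.1 Our Result

An *averaging rule* is a probability vector $p=(p_0,\dots,p_m)$. After an epoch $x_0,\dots,x_m$, both the next snapshot and the next starting point are $\bar x=\sum_kp_kx_k$. Let $J$ be a random index with law $p$, and put $F_k=\Pr[J\le k]$.

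**Definition 1.1.** The *width* $W$ of $p$ is the smallest real $w\ge1$ for which some $t\in\{0,\dots,m\}$ satisfies

$$\sum_{k<t}F_k^2\le w\qquad\text{and}\qquad \mathbb E\,e^{(J-t)/w}\le2 .\tag{1.2}$$

Such a $t$ for $w=W$ is called an *anchor*. We also put $q=\mathbb E\,e^{-2(m-J)/W}\in(0,1]$.

Let $b$ be the mini-batch size. For every rule with $\mathbb EJ\ge m/4$ we prove the following, with absolute constants.

- If $\eta L\lesssim1/\max\{W,(m^2/b)^{1/3}\}$, then SVRG with step length $\eta$ converges (Theorem 4.1).
- If $\eta L\gtrsim 1/W$, there is an instance on which the gradient stays bounded away from zero forever (Theorem 5.2 and Lemma 5.3). For $W\ge40$ the iterates cycle, and the failure survives small perturbations of the starting point and the components.
- If $K\gtrsim m/q^2$, every constant step length needs $\Omega((b+n/m)WK)$ gradients in the worst case. This is tight when $W\ge(m^2/b)^{1/3}$ (Theorem 6.1).

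Appendix A computes the following widths, where $1\le w\le m$ and $0<\alpha\le1/2$.

| Restart point | $W$ | $q$ |
|---|---|---|
| epoch average, or $p_k\propto k^r$ for fixed $r>0$ | $\Theta(m)$ | $\Omega(1)$ |
| average of the last $w$ iterates, or exponential average with time constant $w$ | $\Theta(w)$ | $\Omega(1)$ |
| weights of [2] on the last $\lceil m^{2/3}\rceil$ iterates | $\Theta(m^{2/3})$ | $\Omega(1)$ |
| $\alpha x_0+(1-\alpha)x_m$ | $\Theta(1+\alpha^2m)$ | $\ge1/2$ |
| $(1-\alpha)x_{m/2}+\alpha x_m$ | $\Theta(1+m/\log(1/\alpha))$ | $\ge\alpha$ |

Thus, for $K\gtrsim m$, the epoch average costs $\Omega(nK)$ and erases the whole gain over GD. The weights of [2], used as an actual average, cost $\Theta(n^{2/3}K)$ under the best tuning.

The last two rows show that the past and the future are charged very differently. Weight $m^{-1/6}$ on the oldest iterate is affordable, since it leaves $W=\Theta(m^{2/3})$. Weight $e^{-m^{0.1}}$ on an iterate far after the bulk already gives $W=\Theta(m^{0.9})$, although our lower bound then starts only at exponentially small $\varepsilon$.

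**Our Technique.** We avoid Jensen's inequality and compare $\bar x$ with the single iterate at the anchor. Earlier iterates are controlled by Cauchy–Schwarz and later ones by Grönwall's inequality. This gives the two conditions in (1.2).

For the lower bound we build an L-shaped path on which both estimates are tight. Its speed is about $F_k$ on the first leg and grows exponentially on the second. The average lands inside the corner, far enough from the path that a smooth function can lift it back to the starting height. Four copies of the path then close into a cycle.

**Scope.** These are lower bounds for SVRG with averaged restarts, not for all first-order methods. They do not apply if the restart is a randomly drawn iterate, or if only the snapshot is averaged. For $W\ll(m^2/b)^{1/3}$ our two bounds do not match. Some restriction on $K$ is necessary, because for $K\lesssim n^{1/3}$ one epoch suffices and no restart occurs. Constants are not optimized.

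### 1.2 Extensions

**Exact Gradients.** For $n=1$ the iterates do not depend on $b$, so we may take $b=m^2$. Hence GD with averaged restarts has critical step length $\Theta(1/(LW))$ for *every* rule with $\mathbb EJ\ge m/4$. The fourth row of the table is Lookahead [13], whose critical step length with exact gradients is therefore $\Theta(1/(L(1+\alpha^2m)))$.

**Decaying Steps.** The lower bound persists, in higher dimension, for any non-increasing sequence of per-epoch step lengths below $400/L$ (Proposition B.1).

**Lower Smoothness.** For uniform windows and objectives with curvature at least $-\ell$, the cost of averaging is governed by $\ell$ instead of $L$ (Proposition B.2).

**Sampling Instead of Averaging.** Restarting from $x_J$ with $J\sim p$ retains the $n^{2/3}$ rate for every rule with $\mathbb EJ\ge m/4$ (Remark 3.2). The convex theory treats sampling and averaging alike. Here they can differ by a factor $n^{1/3}$.

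### 1.3 Other Related Works

SPIDER [4] and PAGE [7] solve (1.1) with $O(n+\sqrt nK)$ gradients using a different estimator. Peng, Tang and Jia [8] proved a matching lower bound for all randomized incremental first-order methods. Oracle bounds therefore stop at $\sqrt nK$, and cannot distinguish between restart rules.

Reddi et al. [9] state SVRG with general snapshot weights, but use the last iterate in their non-convex theorems. Natasha [1] averages over sub-epochs while adding a convexifying regularizer. Wang et al. [11] prove that Lookahead converges on non-convex objectives for small enough steps.

The closest lower bounds in method are those of Drori and Shamir [3], who prescribe a trajectory of SGD and interpolate a function through it. Their averages are outputs and are not fed back. Refuting convergence through an interpolated cycle is the approach of Goujaud, Dieuleveut and Taylor [5]. We borrow both ideas.

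## 2 Notations and Algorithm

Norms are Euclidean, and $L$-smooth means that the gradient is $L$-Lipschitz.

**Algorithm 1** (SVRG with averaging rule $p$). Repeat for $S$ epochs:

1. Let $x_0$ be the current point and compute $\nabla f(x_0)$.
2. For $k=0,\dots,m-1$, draw $i_1,\dots,i_b$ independently and uniformly from $[n]$, and set
$$\widetilde\nabla_k=\nabla f(x_0)+\frac1b\sum_{j=1}^b\big(\nabla f_{i_j}(x_k)-\nabla f_{i_j}(x_0)\big),\qquad x_{k+1}=x_k-\eta\widetilde\nabla_k .$$
3. Move to $\bar x=\sum_kp_kx_k$.

Return $x_k$ from a uniformly random epoch, with $k$ uniform among the integers $0\le k<m/5$.

An epoch costs $\Theta(n+bm)$ gradients. Our lower bounds concern all iterates, so they do not depend on which one is returned.

Write $\lambda=\eta L$, $\mu=\mathbb EJ$ and $c=10^{-7}$. Within an epoch we condition on $x_0$ and put

$$\nabla_k=\nabla f(x_k),\qquad \|Z\|_{\mathbb E}=(\mathbb E\|Z\|^2)^{1/2},\qquad \sigma_k=\|\widetilde\nabla_k-\nabla_k\|_{\mathbb E},\qquad G_t=\sum_{k<t}\mathbb E\|\nabla_k\|^2 .$$

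The errors $\widetilde\nabla_k-\nabla_k$ are martingale differences. Together with the variance bound of [2], this gives, for deterministic $\omega_k\ge0$,

$$\sigma_k\le\frac{L}{\sqrt b}\|x_k-x_0\|_{\mathbb E},\qquad \Big\|\sum_k\omega_k\widetilde\nabla_k\Big\|_{\mathbb E}\le\sum_k\omega_k\|\nabla_k\|_{\mathbb E}+\Big(\sum_k\omega_k^2\sigma_k^2\Big)^{1/2}.\tag{2.1}$$

## 3 Two Useful Lemmas

The first lemma is essentially the one-epoch guarantee of [2, 9], in the form we need.

**Lemma 3.1** (descent). *Suppose $\lambda\le c/\max\{1,(m^2/b)^{1/3}\}$, and let $t\le m$. Then*

(a) *$\frac L{\sqrt b}\|x_k-x_0\|_{\mathbb E}\le2c\sqrt{G_t}$ for all $k\le t$;*

(b) *$\|\sum_{k<t}\omega_k\widetilde\nabla_k\|_{\mathbb E}\le2(G_t\sum_{k<t}\omega_k^2)^{1/2}$ for all deterministic $\omega_k\ge0$;*

(c) *$\mathbb Ef(x_t)\le f(x_0)-\frac\eta4G_t$.*

*Proof.* We have $\lambda^3m^2/b\le c^3$, and so $\lambda^2m/b\le(\lambda\cdot\lambda^3m^2/b)^{1/2}\le c^2$. Let $D=\max_{k\le t}\|x_k-x_0\|_{\mathbb E}$. By (2.1),

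$$D\le\eta\sqrt{mG_t}+\lambda\sqrt{m/b}\,D,$$

so $D\le2\eta\sqrt{mG_t}$. This gives (a). Part (b) follows from (a), (2.1) and Cauchy–Schwarz.

Since $\lambda\le1$, smoothness gives

$$\mathbb Ef(x_{k+1})\le\mathbb Ef(x_k)-\frac\eta2\mathbb E\|\nabla_k\|^2+\frac{\eta\lambda}2\sigma_k^2 .$$

Sum over $k<t$ and use $\lambda\sum_{k<t}\sigma_k^2\le\lambda mL^2D^2/b\le4c^3G_t$ to obtain (c). □

**Remark 3.2.** If we restart from $x_J$ with an independent $J\sim p$, part (c) gives expected decrease at least $\frac\eta4\mathbb EG_J$. When $\mu\ge m/4$ we have $\Pr[J\ge m/8]\ge1/7$. Taking $m=n$ and $b=1$, and returning a random iterate with $k<m/8$, yields complexity $O(n+n^{2/3}K)$ whatever the width.

The second lemma turns a trajectory into a function. It rests on the following interpolation theorem of Taylor, Hendrickx and Glineur [10], in the version of Drori and Shamir [3]. Suppose finitely many triples $(X,g,\varphi)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ satisfy, for all ordered pairs,

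$$\varphi-\varphi'-\langle g',X-X'\rangle\ge\frac{\|g-g'\|^2}{4M}+\frac12\langle g-g',X-X'\rangle-\frac M4\|X-X'\|^2.\tag{3.1}$$

Then some $M$-smooth $\Phi$ has $\Phi(X)=\varphi$ and $\nabla\Phi(X)=g$ at every triple, and $\inf\Phi=\min(\varphi-\|g\|^2/(2M))$.

**Lemma 3.3** (interpolation). *Such a $\Phi$ exists for every $M\ge7\Lambda$ if all pairs satisfy*

$$\|g-g'\|\le\Lambda\|X-X'\|,\qquad|\varphi-\varphi'-\langle g',X-X'\rangle|\le\Lambda\|X-X'\|^2.\tag{3.2}$$

*Proof.* The right side of (3.1) is at most $(\frac1{28}+\frac12-\frac74)\Lambda\|X-X'\|^2\le-\Lambda\|X-X'\|^2$. □

## 4 Upper Bounding the Cost of a Restart

**High-Level Ideas.** By the anchor $t$, the objective has dropped by $\Omega(\eta G_t)$. We show that $\bar x$ lies within $O(\eta\sqrt{WG_t})$ of $x_t$. The curvature cost of moving that far is $O(\lambda W\cdot\eta G_t)$, which is affordable when $\lambda W$ is small.

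**Theorem 4.1.** *If $\mu\ge m/4$ and $\eta L\le c/\max\{W,(m^2/b)^{1/3}\}$, then the output of Algorithm 1 satisfies*

$$\mathbb E\|\nabla f(x)\|^2\le\frac{40\Delta}{\eta mS}.$$

*Proof.* It suffices to show, for some $t\ge m/5$, that

$$\mathbb Ef(\bar x)\le f(x_0)-\frac\eta8G_t,\tag{4.1}$$

and then to sum over the epochs.

*Case 1: $m<10^5W$.* Here $\lambda m\le1/100$. Both $\widetilde\nabla_k$ and $\nabla_k$ are always within $L\|x_k-x_0\|$ of $\nabla_0$. By induction $\|x_k-x_0\|\le2\eta k\|\nabla_0\|$, so both are within $\|\nabla_0\|/50$ of $\nabla_0$.

Now $\bar x=x_0-\eta\sum_{k<m}(1-F_k)\widetilde\nabla_k$ and $\sum_{k<m}(1-F_k)=\mu$. Smoothness therefore gives $f(\bar x)\le f(x_0)-0.9\,\eta\mu\|\nabla_0\|^2$. Since $G_m\le1.05\,m\|\nabla_0\|^2\le4.2\,\mu\|\nabla_0\|^2$, inequality (4.1) holds with $t=m$.

*Case 2: $m\ge10^5W$.* Let $t$ be an anchor and write $G=G_t$. Jensen's inequality and (1.2) give $t\ge\mu-W\ln2\ge m/5$.

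We first bound the gradient at the anchor. Put $r=\lceil10^4W\rceil$, so that $r\le t$ and $2\lambda r\le1$. Some $j\in[t-r,t)$ has $\|\nabla_j\|_{\mathbb E}\le\sqrt{G/r}$. By Lemma 3.1(b),

$$\|\nabla_t\|_{\mathbb E}\le\|\nabla_j\|_{\mathbb E}+L\|x_t-x_j\|_{\mathbb E}\le\sqrt{G/r}+2\lambda\sqrt{rG}\le\frac1{50}\sqrt{G/W}.\tag{4.2}$$

Next, split the displacement into past and future:

$$\bar x-x_t=\eta\sum_{k<t}F_k\widetilde\nabla_k+\sum_{j\ge1}p_{t+j}(x_{t+j}-x_t).$$

By Lemma 3.1(b) and (1.2), the first sum has $\|\cdot\|_{\mathbb E}$-norm at most $2\eta\sqrt{WG}$.

For the second sum, let $y_j=\|x_{t+j}-x_t\|_{\mathbb E}$. Smoothness and Lemma 3.1(a) give

$$\|\nabla_{t+i}\|_{\mathbb E}\le\|\nabla_t\|_{\mathbb E}+Ly_i,\qquad\sigma_{t+i}\le2c\sqrt G+Ly_i .$$

Insert these in (2.1), and use (4.2) and $(\sum_iy_i^2)^{1/2}\le\sum_iy_i$. This yields

$$y_j\le\eta\sqrt{WG}\,\Big(\frac jW+\sqrt{\frac jW}\Big)+2\lambda\sum_{i<j}y_i .$$

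The first term increases with $j$, so Grönwall's inequality bounds $y_j$ by that term times $e^{2\lambda j}\le e^{j/(2W)}$. Since $u+\sqrt u\le2e^{u/2}$ for $u\ge0$, we get $y_j\le2\eta\sqrt{WG}\,e^{j/W}$. By (1.2), the second sum has norm at most $4\eta\sqrt{WG}$.

Altogether $\|\bar x-x_t\|_{\mathbb E}\le6\eta\sqrt{WG}$. Smoothness and (4.2) now give

$$\mathbb Ef(\bar x)-\mathbb Ef(x_t)\le\Big(\frac6{50}+18\lambda W\Big)\eta G\le\frac\eta8G .$$

Adding Lemma 3.1(c) proves (4.1). □

## 5 A Cycle Above the Critical Step Length

**High-Level Ideas.** When all components are equal, the inner loop is GD. With unit step length, a path with increments $d_k$ loses about $\sum_k\|d_k\|^2$ in value. We construct a path whose average is at distance $\Omega(W)$ from it, while only $O(W)$ has been lost by the time it passes the average. Curvature $O(1/W)$ is enough to recover that loss.

**Technical Details.** Assume $W\ge40$, and put $w=W/2$ and $\phi=\frac12\sqrt{w/m}$. Taking $t=m$ in (1.2) shows $W\le m$, so $\phi\le1/2$.

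**Lemma 5.1** (the path). *There are points $z_0,\dots,z_{m+1}\in\mathbb R^2$ and positive numbers $R_0,\dots,R_m\le3w/q$ with the following properties. Write $d_k=z_{k+1}-z_k$, $e_k=\sum_{j<k}\|d_j\|^2$ and $\bar z=\sum_kp_kz_k$. For $0\le k\le m$,*

(a) *$d_k$ has nonnegative coordinates and $\|d_k\|\ge\phi$, and $\|d_{k+1}-d_k\|\le\frac5w\|d_k\|$ if $k<m$;*

(b) *$\|d_k\|\le2R_k/w$ and $e_k\le6R_k^2/w$;*

(c) *$\|z_k-\bar z\|\ge0.4w$, and $R_k\le\min\{9\|z_k-\bar z\|,\ 2w+\|z_k-z_0\|\}$.*

*Proof.* Let $t\ge0$ be the least integer with $\mathbb Ee^{(J-t)/w}\le2$. Since $w<W$, the other condition in (1.2) fails, so $\sum_{k<t}F_k^2>w$. In particular $t\ge1$. Minimality of $t$ and Jensen's inequality give

$$1.9\le2e^{-1/w}\le\mathbb Ee^{(J-t)/w}\le2,\qquad\mu-t\le w\ln2.\tag{5.1}$$

Let $u\le t$ be the least integer with $\sum_{k<u}F_k^2>w$. This sum is at most $w+1$. Define

$$a_k=\mathbb E\Big[\mathbf 1_{J<u}\exp\Big(-\frac4w\operatorname{dist}(k,[J,u-1])\Big)\Big].$$

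Then $a_k=F_k\mathbf 1_{k<u}+\delta_k\le1$, where $\delta_k\ge0$ is the contribution of the event $k\notin[J,u-1]$. Since $\sum_{j\ge1}e^{-4j/w}\le w/4$, we have

$$\sum_k\delta_k\le w/2,\qquad\sum_{k\ge u}a_k\le w/4 .$$

Now set

$$z_k=(A_k,B_k),\qquad A_k=\sum_{j<k}(a_j+\phi),\qquad B_k=we^{(k-t)/w},\qquad R_k=w+B_k .$$

By (5.1), $B_m=w\,\mathbb Ee^{(J-t)/w}/q\le2w/q$. Hence $R_k\le3w/q$.

(a) Both coordinates of $d_k$ are positive, and the first is at least $\phi$. From $k$ to $k+1$, each changes by a factor between $e^{-4/w}$ and $e^{4/w}$. Finally, $e^{4/w}-1\le5/w$ for $w\ge20$.

(b) The coordinates of $d_k$ are at most $3/2$ and $2B_k/w$, which gives the first bound. The first coordinate contributes at most $3(w+1+w/2+m\phi^2)\le6w$ to $e_k$. The second contributes at most $(2B_k/w)\sum_{j<k}(B_{j+1}-B_j)\le2B_k^2/w$.

(c) Write $\bar z=(\bar A,\bar B)$. Using (5.1),

$$A_t-\bar A=\sum_{k<t}F_ka_k-\sum_{t\le k<m}(1-F_k)a_k+\phi(t-\mu)\ge w-\frac w4-\frac{w\ln2}2\ge0.4w .$$

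Also $1.9w\le\bar B\le2w$, while $B_t=w$. Both coordinates increase along the path. So $A_k-\bar A\ge0.4w$ for $k\ge t$, and $\bar B-B_k\ge0.9w$ for $k\le t$. This proves the distance bound.

It follows that $R_k\le3w+\|z_k-\bar z\|\le9\|z_k-\bar z\|$. The other bound on $R_k$ holds because $B_0\le w$. □

**Theorem 5.2.** *There is an absolute constant $C_1$ such that the following holds for every rule with $W\ge40$, every $\Delta>0$ and every $\eta\ge C_1/(LW)$. There are an $L$-smooth $f:\mathbb R^6\to\mathbb R$ and a starting point with gap at most $\Delta$ such that Algorithm 1, run on $f_1=\dots=f_n=f$, repeats itself every four epochs. Every iterate satisfies*

$$\|\nabla f(x)\|^2\ge\frac{q^2\Delta}{C_1\eta m}.$$

*Moreover, there is $\delta>0$, depending on the parameters, with the following property. If the starting point is moved by at most $\delta$, and each $\nabla f_i$ is changed by at most $\delta$ in the supremum norm, then the same bound holds for the new objective at every iterate of every run.*

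*Proof.* We work with step length $1$ and rescale at the end.

*Four copies.* Let $V=\|\bar z-z_0\|\ge0.4w$. Take orthonormal coordinates in the plane in which $\bar z-z_0=(V,0)$, and write $z_k-z_0=(z_k',z_k'')$. Then $z_k'\ge0$, because $z_k-z_0$ and $\bar z-z_0$ both lie in the original nonnegative quadrant.

In $\mathbb R^6=\mathbb R^2\times\mathbb R^4$, let $P_0,\dots,P_3$ be the consecutive corners of a square of side $V$ in the first factor. Let $\nu_0,\dots,\nu_3$ be an orthonormal basis of the second factor. With $s$ taken modulo $4$, define

$$X_k^s=P_s+z_k'\,\frac{P_{s+1}-P_s}{V}+z_k''\,\nu_s .$$

Each copy is isometric to the path, starts at $P_s$, and has $p$-average $P_{s+1}$. For $0\le k\le m$, prescribe at $X_k^s$ the value $-e_k$ and the gradient $X_k^s-X_{k+1}^s$.

We claim that (3.2) holds with $\Lambda=600/w$. Let $D$ be the distance between the two points in question.

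*Two points of one copy.* Let their indices be $i<j$, and put $\Sigma=\sum_{i\le k<j}\|d_k\|$. The increments lie in one quadrant, so $\Sigma\le\sqrt2D$. By Lemma 5.1(a), $\|d_l-d_k\|\le5\Sigma/w$ for all $k,l\in[i,j]$. This gives the gradient condition. The Taylor remainder based at $l\in\{i,j\}$ has absolute value

$$\Big|\sum_{i\le k<j}\langle d_l-d_k,d_k\rangle\Big|\le\frac{5\Sigma^2}w\le\frac{10D^2}w .$$

*Points of different copies.* For $X_i^s$ and $X_j^{s+1}$,

$$D^2=\|z_i-\bar z\|^2+\|z_j-z_0\|^2 .$$

For $X_i^s$ and $X_j^{s+2}$, since $z_i',z_j'\ge0$,

$$D^2=(z_i'+z_j'-V)^2+V^2+(z_i'')^2+(z_j'')^2\ge\tfrac12\big(\|z_i-z_0\|^2+\|z_j-z_0\|^2\big).$$

In both cases $D\ge0.4w$, and Lemma 5.1(c) gives $R_i,R_j\le9D$. By Lemma 5.1(b), both gradients have norm at most $18D/w$ and both values lie in $[-486D^2/w,0]$. This proves the claim.

Lemma 3.3 now provides a $(4200/w)$-smooth interpolant $\Phi$. It has $\Phi(P_0)=0$, and $\inf\Phi\ge-O(w/q^2)$ by Lemma 5.1(b). GD on $\Phi$ from $P_s$ follows copy $s$, and the restart moves to $P_{s+1}$.

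*Making the cycle stable.* Choose $0<r\le\phi$ so that the closed balls of radius $2r$ about the data points are disjoint. Fix a smooth $\chi$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. For each data point $X$, put

$$Q_X(x)=\Phi(X)+\langle\nabla\Phi(X),x-X\rangle+\frac1{2w}\|x-X\|^2 ,$$

and add $\chi((x-X)/r)\,(Q_X-\Phi)(x)$ to $\Phi$.

The difference $Q_X-\Phi$ is $O(1/w)$-smooth and vanishes to first order at $X$. By the product rule, the modified function, which we again call $\Phi$, is $O(1/w)$-smooth. It has the same data, and still $\inf\Phi\ge-O(w/q^2)$. Within distance $r$ of $X_k^s$, a GD step is now

$$x\mapsto X_{k+1}^s+(1-1/w)(x-X_k^s).$$

Suppose every component gradient is within $\delta=r/(3w)$ of $\nabla\Phi$. Then $\widetilde\nabla_k$ is within $3\delta$ of $\nabla\Phi(x_k)$. So $\|x_k-X_k^s\|\le r$ implies $\|x_{k+1}-X_{k+1}^s\|\le r$, and averaging preserves this bound. At every iterate, the objective has gradient norm at least $\phi-r/w-\delta\ge\phi/2$.

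*Rescaling.* Put $f(x)=(\theta^2/\eta)\Phi(x/\theta)$. Step length $\eta$ on $f$ reproduces the dynamics above, scaled by $\theta$. The smoothness of $f$ is $O(1/(\eta w))$, which is at most $L$ for large enough $C_1$. Taking $\theta^2$ to be a small constant times $\eta q^2\Delta/w$ makes the gap at most $\Delta$. The squared gradient norms are then at least $\theta^2\phi^2/(4\eta^2)=\Omega(q^2\Delta/(\eta m))$. Rescale $\delta$ accordingly. □

Very long steps are handled in one dimension, whatever the width.

**Lemma 5.3.** *If $\mu\ge m/4$, $\eta L\ge400$ and $K\ge800$, there is an instance on $\mathbb R$ where every iterate has $|f'(x)|^2=2\varepsilon$.*

*Proof.* Take equal components and start at $0$. Let $g=\sqrt{2\varepsilon}$ and

$$\mathcal S=\{\eta g(s\mu+k):\ s=0,1,\dots,\ \ k=0,\dots,m\}.$$

If $f'=-g$ on $\mathcal S$, then every iterate lies in $\mathcal S$.

Cut the line into half-open intervals of length $r=400g/L\le\eta g$, with $0$ as an endpoint. Each interval contains at most one point of $\mathcal S$ for each $s$, and is met by at most $(m+1)/\mu+1\le9$ values of $s$. It therefore contains an open subinterval of length $r/10$ that avoids $\mathcal S$.

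Let $f(0)=0$, and let $f'$ equal $-g$ plus a symmetric tent of height $20g$ on each such subinterval. Each tent has slope $\pm L$ and area $gr$. So $f$ is $L$-smooth and $|f|\le gr=800\varepsilon/L\le\Delta$. □

## 6 Final Theorem

**Theorem 6.1.** *There is an absolute constant $C$ such that the following holds for all $n,m,b$, every rule with $\mathbb EJ\ge m/4$, and all $K=L\Delta/\varepsilon\ge Cm/q^2$.*

1. *For every $\eta>0$, there is an instance of (1.1) in dimension at most $6$ on which all iterates of the first $\Omega(WK/m)$ epochs have $\|\nabla f\|^2\ge2\varepsilon$. Hence Algorithm 1 needs*
$$\Omega\Big(\Big(b+\frac nm\Big)\,W\,\frac{L\Delta}{\varepsilon}\Big)$$
*component gradients.*
2. *If $W\ge(m^2/b)^{1/3}$, then $\eta=c/(LW)$ achieves $\mathbb E\|\nabla f(x)\|^2\le\varepsilon$ on every instance with a matching number of gradients.*

*Proof.* Part 2 is Theorem 4.1. For part 1, let $C_2=\max\{C_1,16000\}$ and consider three cases.

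If $\eta L\ge400$, use Lemma 5.3.

If $\eta L<400$ and $\eta LW\ge C_2$, then $W\ge40$ and Theorem 5.2 applies. The squared gradient norms stay above $q^2L\Delta/(400C_1m)$ forever. This is at least $2\varepsilon$ when $C$ is large enough.

If $\eta LW<C_2$, take equal components on $\mathbb R$, start at $0$, and put $g=\sqrt{2\varepsilon}$. Let $f'=-g$ up to the point $\Delta/(2g)$. From there let $f'$ rise with slope $L$ until it reaches $0$, and stay $0$ afterwards. The gap is $\Delta/2+\varepsilon/L\le\Delta$. An epoch advances by at most $\eta mg$, so the first

$$\Big\lfloor\frac{\Delta}{4\eta m\varepsilon}\Big\rfloor\ge\Big\lfloor\frac{WK}{4C_2m}\Big\rfloor=\Omega(WK/m)$$

epochs remain on the linear part. □

**Corollary 6.2.** *Fix $\gamma\in[2/3,1]$ and restart from the uniform average of the last $\lceil m^\gamma\rceil$ iterates. For $\gamma=2/3$, the weights of [2] may be used instead. For all $m$, $b$ and $\eta$, if $K$ exceeds a sufficiently large constant times $m$, Algorithm 1 needs $\Omega(n^\gamma K)$ gradients in the worst case. With $m=n$, $b=1$ and a suitable $\eta$, it needs $O(n+n^\gamma K)$.*

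*Proof.* By Appendix A, $W=\Theta(m^\gamma)$, $q=\Omega(1)$ and $\mu\ge m/4$. Also $(b+n/m)m^\gamma\ge m^\gamma+nm^{\gamma-1}\ge n^\gamma$. Apply Theorems 6.1 and 4.1. □

# Appendix

## A Computing Widths

**Lemma A.1.** *If $w\ge1$, $\mathbb E(m-J)\le w$ and $\max_kp_k\le A/w$, then $w/(40A)\le W\le w$ and $q\ge e^{-80A}$.*

*Proof.* Since $\sum_{k<m}F_k^2\le\sum_{k<m}F_k=\mathbb E(m-J)$, taking $t=m$ gives $W\le w$.

For the lower bound, let $t$ be an anchor and put $j=\lceil4W\rceil$. Markov's inequality gives $\Pr[J\ge t+2W]\le2e^{-2}$. Monotonicity of $F$ gives $j\Pr[J\le t-j]^2\le W$, so $\Pr[J\le t-j]\le1/2$. The at most $7W$ integers strictly between $t-j$ and $t+2W$ thus carry mass at least $0.22$. Hence $7WA/w\ge0.22$.

The bound on $q$ now follows from Jensen's inequality. □

The lemma covers the first three rows of the table.

- For $p_k\propto k^r$ on $\{1,\dots,m\}$ with $r\ge0$, take $w=m$ and $A=r+1$.
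- For the uniform average of the last $w$ iterates, take $A=1$.
- For $p_k\propto(1-1/w)^{m-k}$ on $\{1,\dots,m\}$, take $A=2$.
- In Algorithm 2 of [2] with window $w=\lceil m^{2/3}\rceil$, the unnormalized weight of $x_{m-j}$ is $\Theta(j+1)$ for $0\le j<w$. So $A=O(1)$.

The first three rules have non-decreasing weights, so $\mu\ge m/2$. The fourth has $\mu\ge m-w+1\ge m/4$.

For $\alpha x_0+(1-\alpha)x_m$, taking $t=m$ gives $W\le\max\{1,\alpha^2m\}$. Conversely, an anchor satisfies $\alpha^2t\le W$ and $m-t\le W\ln4$, so $\alpha^2m\le2W$.

For $(1-\alpha)x_{m/2}+\alpha x_m$ with $m$ even, taking $t=m/2$ gives $W\le\max\{1,m/(2\ln(1/\alpha))\}$. Conversely, an anchor satisfies $t-m/2\le4W$ and $m-t\le W\ln(2/\alpha)$. So $m/2\le W(4+\ln(2/\alpha))$.

Both of these rules have $\mu\ge m/2$ and $q\ge p_m$.

## B Proofs of the Extensions

**Proposition B.1.** *Part 1 of Theorem 6.1, without the bound on the dimension, also holds when epoch $s$ uses a prescribed step length $\eta_s$, where $400/L>\eta_1\ge\eta_2\ge\dots>0$.*

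*Proof.* Let $g=\sqrt{2\varepsilon}$ and consider the first $N=\lfloor WK/(4C_2m)\rfloor$ epochs. Call epoch $s$ *long* if $\eta_sLW\ge C_2$. The long epochs come first, and if there is one then $W\ge40$.

For each long epoch $s$, scale the path of Lemma 5.1 by $\theta_s=\eta_sg/\phi$. Place it in a new plane, orthogonal to all earlier ones, starting at the previous restart point. At its $k$-th point, prescribe the value $-\theta_s^2e_k/\eta_s$ and the gradient $-\theta_sd_k/\eta_s$, which has norm at least $g$.

The remaining epochs move along a ray in one more orthogonal direction, starting from the last restart point. At their iterates, prescribe the linear function that starts at $0$ and has slope $-g$ along the ray. By the choice of $N$, these values are at least $-\Delta/2$.

We check (3.2) with $\Lambda=600/(w\eta_*)$, where $\eta_*$ is the smallest long step length. Pairs within one path were checked in Theorem 5.2, and pairs on the ray are immediate. This also settles the case with no long epoch.

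Now take the $i$-th point of path $s$ and a point $X'$ of a later piece, at distance $D$. By orthogonality, $D\ge\theta_s\|z_i-\bar z\|\ge0.4w\theta_s$. Also, $D$ is at least the distance from $X'$ to the start of its own piece. Hence $\theta_sR_i\le9D$.

- If $X'$ is the $j$-th point of path $s'$, then $\theta_{s'}\le\theta_s$ gives $\theta_{s'}R_j\le2w\theta_s+D\le6D$.
- If $X'$ is on the ray, then $g=\theta_s\phi/\eta_s\le2D/(w\eta_s)$, and the value at $X'$ is at least $-gD$.

In both cases (3.2) follows as before.

Since $7\Lambda\le L$, Lemma 3.3 gives an $L$-smooth interpolant. On the paths, the absolute values and the squared gradient norms divided by $L$ are $O(\varepsilon m/(q^2L))$. So the gap is at most $\Delta$ once $C$ is large enough. □

**Proposition B.2.** *Restrict (1.1) to objectives for which $f+\frac\ell2\|\cdot\|^2$ is convex, where $0<\ell\le L$, and average the last $w$ iterates uniformly. Suppose $w\ell\ge L\max\{1,(m^2/b)^{1/3}\}$, and that $\ell\Delta/\varepsilon$ exceeds a sufficiently large constant times $m$. Then the best constant step length needs $\Theta((b+n/m)\,w\ell\Delta/\varepsilon)$ gradients.*

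*Proof.* The lower bound is Theorem 6.1 with $\ell$ in place of $L$.

For the upper bound, take $\eta=c/(w\ell)$, so that Lemma 3.1 applies. Convexity of $f+\frac\ell2\|\cdot\|^2$ gives

$$f(\bar x)\le\sum_kp_k\Big(f(x_k)+\frac\ell2\|x_k-\bar x\|^2\Big)\le\sum_kp_k\Big(f(x_k)+\frac\ell2\|x_k-x_{m-w}\|^2\Big).$$

By Lemma 3.1(b) and (c), the expectation of the right side is at most

$$f(x_0)-\Big(\frac\eta4-2\ell\eta^2w\Big)\sum_kp_kG_k\le f(x_0)-\frac\eta{16}G_{\lceil m/2\rceil}.$$

Summing over the epochs completes the proof. □
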